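# Comment on Transferability with Sampled Uniform Noise: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make an adversarial example transfer is to average the loss over $M$ noisy copies of the input. Kim, Park and Lee support this practice, for uniform and Gaussian noise alike, by bounding the mean squared error of the average at a fixed perturbation. An attack, however, selects its perturbation after seeing the noise. We determine what this costs for uniform noise in high dimension $d$. In the worst case over Lipschitz losses and noise widths, the transferability lost has exact order $(\log d/M)^{1/4}$ for $\log d\le M\le d^{1/4}$. No reweighting or coupling of the samples improves this rate, and in the example that attains it, the attack without noise is optimal.

---

Fix an input $x\in\mathbb R^d$, a label $y$, a classifier $h$ and a loss $\mathcal L$, and write $F(z)=\mathcal L(h(x+z),y)$. With a Euclidean budget $\epsilon$, the basic attack [1] solves
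$$\max_{\|\delta\|\le\epsilon}F(\delta).\tag{1}$$
An attack meant to transfer to a distribution $\mathcal H$ of models should instead solve
$$\max_{\|\delta\|\le\epsilon}f(\delta):=\mathbb E_{h'\sim\mathcal H}\,\mathcal L(h'(x+\delta),y).\tag{2}$$
Kim, Park and Lee [2] draw noises $n_1,\dots,n_M$, fix weights $\alpha_m\ge0$ with sum one, and solve
$$\max_{\|\delta\|\le\epsilon}\bar f(\delta):=\sum_{m=1}^M\alpha_mF(\delta+n_m).\tag{3}$$
They prove that averaging does not increase the mean squared error at any fixed $\delta$. We ask how strong a guarantee is possible for a (measurable) maximizer $\bar\delta$ of (3), in terms of the gap
$$R=\mathbb E\Big[\max_{\|\delta\|\le\epsilon}f(\delta)-f(\bar\delta)\Big].$$

We assume that $F$ is $K$-Lipschitz on $\mathbb R^d$ and that the noise $n$ is uniform on $[-\sigma,\sigma]^d$. Every such $F$ is the margin loss of a binary classifier. The argument of [2] takes $\mathcal H$ to be invariant in law under shifts by the noise. Taken literally, this makes $f$ constant. We keep the underlying idea, that noisy copies of $h$ are legitimate models, and let $\mathcal H$ be the law of $h(\cdot+n)$. Then $f(\delta)=\mathbb EF(\delta+n)$, so (3) is unbiased. With independent samples and equal weights, it estimates each $f(\delta)-f(0)$ with root mean squared error at most $K\epsilon/\sqrt M$.

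We prove that the maximizer obeys a different law. Put $\lambda=\min\{1,\log d/M\}$, and let $C$ denote absolute constants.

*Let $d$ exceed an absolute constant, $M\le d^{1/4}$ and $\epsilon d^{-1/8}\le\sigma\le\epsilon\lambda^{1/4}/13$. For all fixed weights, and every joint law of $n_1,\dots,n_M$ with uniform marginals, there is a $K$-Lipschitz $F$ for which the unique solution of (1) solves (2) exactly, while*
$$R\ \ge\ \frac{K\epsilon}{510}\,\lambda^{1/4}.\tag{4}$$
*Conversely, for independent samples and equal weights, all $d,M,\sigma,\epsilon$ and every $K$-Lipschitz $F$,*
$$R\ \le\ CK\epsilon\Big(\frac{\log(2dM)}{M}\Big)^{1/4}.\tag{5}$$

Noise-averaged transfer attacks appear already in Wu et al. [3]. For model ensembles, Yao et al. [4] bound the same gap through a Rademacher complexity, which they control by products of weight norms. Under a Lipschitz assumption alone, the closest results concern general stochastic optimization. There, $\tilde O(d/\eta^2)$ samples give a gap $\eta K\epsilon$ [5]. Feldman [6] showed that $\Omega(d/\eta)$ can be necessary even for convex minimization, where $\tilde O(d/\eta+1/\eta^2)$ suffice [7]. Those hard instances are not translates of one function, and by (5) nothing as hard exists here. Our example borrows from [5, 6] the idea of offering many decoys, one of which is lucky on every sample. The proof of (5) builds on per-sample Wasserstein bounds [8] and on chaining with mutual information [9].

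We first prove (4). A small shift pushes a few coordinates of the noise outside the cube. Our loss reads the name of a decoy from these coordinates. Set
$$u=\max\Big\{32,\Big\lceil\sqrt{27M/\log d}\,\Big\rceil\Big\},\qquad a=5u,\qquad k=a^3,\qquad b=\frac\sigma a,$$
$$N=\Big\lfloor\frac{\epsilon^2}{a\sigma^2}\Big\rfloor,\qquad\rho=\sigma\sqrt N .$$
Since $160\le a\le160/\sqrt\lambda$, we have $1\le N\le d^{1/4}$ and $a\rho^2\le\epsilon^2\le2a\rho^2$. In particular,
$$\sigma\le\rho\le\epsilon/12,\qquad\rho\ge\epsilon\lambda^{1/4}/18.\tag{6}$$
Take a prime $q\in[d^{3/8}/2,d^{3/8}]$. As $k=o(d^{3/8})$, for large $d$ we have $q\ge\max\{k,d^{1/3}\}$ and $1+N(kq+M+1)\le d$. We use one coordinate $z_0$ and $N$ blocks, each of the form $(z',z'')\in\mathbb R^{[k]\times\mathbb F_q}\times\mathbb R^{M+1}$. The other coordinates are ignored.

Let $\mathcal W$ consist of the normalizations of the nonzero vectors in $\mathbb Z^{M+1}$ with $\ell_1$ norm at most $12(M+1)$. Then
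$$|\mathcal W|\le2^{M+1}\binom{13(M+1)}{M+1}\le(26e)^{M+1}\le e^{9M}\le q^{u^2}.$$
For any $n''_1,\dots,n''_M\in[-\sigma,\sigma]^{M+1}$, some $w\in\mathcal W$ satisfies
$$\sum_m\alpha_m|\langle w,n''_m\rangle|\le\sigma/20.\tag{7}$$
Indeed, take a vector of length $11\sqrt{M+1}$ orthogonal to all $n''_m$, and round its coordinates to adjacent integers, independently and without bias. The result has length between $10\sqrt{M+1}$ and $12\sqrt{M+1}$. Its inner product with each $n''_m$ has second moment at most $\sigma^2(M+1)/4$. Its normalization therefore satisfies (7) on average.

Assign to the vectors $w\in\mathcal W$ distinct polynomials $P_w$ over $\mathbb F_q$ of degree below $u^2$. For an offset $o\in\mathbb F_q^k$ to be chosen later, let
$$S_w=\{(i,P_w(i)+o_i):i\in[k]\}.$$
Two of these sets share fewer than $u^2$ points. Let $\pi=\pi(z')$ have coordinates $\min\{b,(z'_i-\sigma)_+\}$, let $\pi_S$ be its restriction to $S$, and define
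$$D_w(z')=\|\pi_{S_w}\|-\|\pi_{S_w^c}\|-\frac\sigma5,$$
$$\Phi(z',z'')=\max_{w\in\mathcal W}\Big(\min\Big\{D_w(z'),\ \frac\sigma5-|\langle w,z''\rangle|\Big\}\Big)_+ .$$
Let $\Psi(z)$ be $N^{-1/2}$ times the sum of $\Phi$ over the blocks. It is $\sqrt2$-Lipschitz and takes values in $[0,\rho/5]$.

The function $\Psi$ is small on fresh noise. For $v\ne w$ we have $\|\pi_{S_w}\|\le bu+\|\pi_{S_v^c}\|$ and $bu=\sigma/5$, so $D_v+D_w\le0$. Hence, given $z'$, at most one $w$ contributes to $\Phi$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ [10], so $\langle w,n''\rangle$ has density at most $1/(\sqrt2\sigma)$. Conditioning on $n'$ in each block gives, for every fixed $\delta$,
$$\mathbb E\Psi(\delta+n)\le\sqrt N\,\frac{(\sigma/5)^2}{\sqrt2\,\sigma}\le\frac\rho{35}.\tag{8}$$

On the sampled noise, $\Psi$ can be made large. In each block choose $w$ by (7), as a function of the samples, and shift $z'$ by $b\mathbf 1_{S_w}$. The total shift $\delta^\circ$ has squared length $Nkb^2=a\rho^2\le\epsilon^2$.

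For the moment let $o$ be uniform and independent of the samples. Then each chosen set $S_w$ is independent of the samples too. At $\delta^\circ+n_m$, the vector $\pi$ vanishes off $S_w$, and $\|\pi\|^2$ is a sum of $k$ independent terms in $[0,b^2]$, each of mean $b^3/(6\sigma)$. So $\|\pi\|^2$ has mean $\sigma^2/6$ and variance at most $b^2\sigma^2/6$. Since $2/5<1/\sqrt6$,
$$\mathbb E\Big(\frac\sigma5-D_w\Big)_+\le\mathbb E\Big|\|\pi\|-\frac\sigma{\sqrt6}\Big|\le\frac{\sqrt6}\sigma\,\mathbb E\Big|\|\pi\|^2-\frac{\sigma^2}6\Big|\le b.$$
Also $\Phi\ge\sigma/5-|\langle w,z''\rangle|-(\sigma/5-D_w)_+$. Summing over blocks and samples and using (7), we get
$$\sum_m\alpha_m\Psi(\delta^\circ+n_m)\ge\frac{3\rho}{20}-\Delta,\qquad\Delta\ge0,\qquad\mathbb E\Delta\le\frac\rho{160}.\tag{9}$$
Fix an offset $o$ for which the last bound holds. By Markov's inequality, the sum in (9) exceeds $\rho/10$ with probability at least $7/8$.

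We now force the attack to choose between the decoys and an honest direction:
$$F(z)=\max\Big\{\min\big\{\Psi(z),(2\rho-z_0)_+\big\},\ \ \frac\rho{10}\cdot\frac{(z_0-4\rho)_+}{\epsilon-3\rho}\Big\}.$$
This function is $\sqrt2$-Lipschitz. If $\delta_0\ge3\rho$, the first term vanishes at $\delta+n$ for every noise, and $\bar f(\delta)\le\rho/10$. If $\delta_0<3\rho$, the second term vanishes, and $f(\delta)\le\rho/35$ by (8). Thus $f$ is maximized at $\epsilon e_0$, where (6) gives
$$f(\epsilon e_0)=F(\epsilon e_0)\ge4\rho/45.$$
On the other hand, $\bar f(\delta^\circ)$ equals the sum in (9). With probability at least $7/8$, every maximizer of $\bar f$ therefore has $\bar\delta_0<3\rho$. Hence
$$R\ge\frac78\Big(\frac4{45}-\frac1{35}\Big)\rho\ge\frac\rho{20}.$$
Multiplying $F$ by $K/\sqrt2$ and using (6) gives (4).

The noiseless attack is not misled. A feasible $\delta$ has at most $2aN$ coordinates above $\sigma$, and a block needs more than $u^2$ of them to have $\Phi>0$. So $\Psi(\delta)\le(10/u)(\rho/5)\le\rho/16<4\rho/45$, and $\epsilon e_0$ is the unique solution of (1).

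We turn to (5). Write $W(X,X')$ for the quadratic Wasserstein distance between two laws, and $I$ for mutual information. Since couplings can be built conditionally, $W^2$ is at most the average of its conditional values. We use three further standard facts.

(a) If $\nu$ is the image of a standard Gaussian under a $\gamma$-Lipschitz map, then $W^2(\mu,\nu)\le2\gamma^2\,\mathrm{KL}(\mu\|\nu)$. This is Talagrand's inequality [11], applied to the density $d\mu/d\nu$ composed with the map.

(b) For independent $U_m$, we have $\sum_mI(U_m;Y)\le I(U_1,\dots,U_M;Y)$.

(c) For a standard Gaussian $Z$ independent of $\delta$, the quantity $2\kappa\,I(\delta;\delta+\sqrt\kappa Z)$ is nondecreasing in $\kappa$ and at most $\mathbb E\|\delta\|^2$. Indeed, it is the average of the minimum mean squared error over signal-to-noise ratios in $[0,1/\kappa]$ [12].

After translating and rescaling, we may assume that $K=1$ and that the noise is uniform on $[0,1]^d$. Put
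$$\Lambda=\log(2dM),\qquad p=\sqrt{\Lambda/M},\qquad\tau=p/\sqrt{2\Lambda}.$$
Our goal is $R\le C\epsilon\sqrt p$. Since $R\le2\epsilon$, we may assume $p\le1/4$, and then $\Lambda\ge1$ and $p\ge1/M$. Write $\delta=\bar\delta$. As $\max f\le\mathbb E\max\bar f$, an independent noise $n$ satisfies
$$R\le\frac1M\sum_m\mathbb E\Big[\big(F(n_m+\delta)-F(n_m)\big)-\big(F(n+\delta)-F(n)\big)\Big].\tag{10}$$

First, we round off the edges of the cube. Let $g_m=U_m+\tau Z_m$, with $U_m$ uniform on $[0,1]^d$ and $Z_m$ standard Gaussian, all independent. Let $g$ be a further independent copy. If $\Gamma$ is the distribution function of a coordinate of $g$, we may take $n_m=\Gamma(g_m)$ and $n=\Gamma(g)$ coordinatewise. Define the $2$-Lipschitz map
$$T(t)=\Gamma(t)+(t-1-p)_+-(-p-t)_+,$$
also applied coordinatewise.

A coordinate of $\tau Z_m$ exceeds $p$ in absolute value with probability at most $1/(dM)$. Thus $T(g_m)=n_m$ except with probability $1/M$. For the same reason, $|T'-1|\le1/M$ outside $O=[-p,p]\cup[1-p,1+p]$. On $O$ we have $|T'-1|\le1$. Consequently
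$$|T(t+s)-T(t)-s|\le|s|\Big(\frac1M+\omega(t)\Big),\qquad\omega(t)=\min\Big\{1,\frac{4p}{\operatorname{dist}(t,O)}\Big\}.$$
Since $\Gamma'\le1$, we have $\mathbb E\,\omega(g_{m,i})^2\le\int\omega^2\le36p$. Jensen's inequality and $e^t\le1+2t$ on $[0,1]$ give
$$\mathbb E\max_i\sum_m\omega(g_{m,i})^2\le\log\big(d\,(1+72p)^M\big)\le73pM.$$

Now replace each increment in (10) by the corresponding increment of $F\circ T$ at $g_m$ or $g$. The exceptional events cost $O(\epsilon/M)$. Otherwise, the last two displays and the Cauchy–Schwarz inequality bound the average error by $C\epsilon\sqrt p$, even though $\delta$ depends on the samples. Therefore
$$R\le C\epsilon\sqrt p+\frac2M\sum_mW(\delta+g_m,\ \delta+g).\tag{11}$$

Second, we replace the Gaussian part of $g_m$ by fresh noise. Let $\delta$ be any bounded random vector jointly distributed with $Z_1,\dots,Z_M$, and let $Z$ be an independent standard Gaussian. We claim that
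$$\sum_mW^2(\delta+\tau Z_m,\ \delta+\tau Z)\le20\,\mathbb E\|\delta\|^2.\tag{12}$$
The proof combines a drift coupling in the manner of Föllmer and Lehec [13] with a telescoping argument reminiscent of the Gaussian broadcast converse [14].

By scaling, it suffices to prove (12) for $\tau=1$. Write $Z_m=B^m_1$ for independent Brownian motions whose bridges are independent of $(\delta,Z_1,\dots,Z_M)$, with $Z$ independent of all of these. Put
$$V^m_s=\frac{B^m_1-B^m_s}{1-s},\qquad Y_\kappa=\delta+\sqrt\kappa Z.$$
Bold letters collect all values of $m$.

Fix $m$ and drop it from the notation. Once $\delta$ and all endpoints are added to the filtration of $B$, the process $V$ is a martingale and is the drift of $B$. For $s\ge1/2$, let $\mathcal F_s$ be generated by $(\delta+B_t)_{1/2\le t\le s}$, and put $v_s=\mathbb E[V_s\mid\mathcal F_s]$. Then $v$ is an $\mathcal F$-martingale. By Lévy's characterization, $B_s-B_{1/2}-\int_{1/2}^sv_t\,dt$ is a Brownian motion independent of $\mathcal F_{1/2}$. Hence
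$$W^2\big(\delta+B_1,\ B_{1/2}+Y_{1/2}\big)\le\mathbb E\Big\|\int_{1/2}^1v_s\,ds\Big\|^2\le2\int_{1/2}^1(1-s)\,\mathbb E\|v_s\|^2ds.\tag{13}$$

To bound the drift, let $r=(1+s)/2$, so that $v_s=\mathbb E[V_r\mid\mathcal F_s]$. Let $\mathcal D=(B_t-B_{1/2})_{1/2\le t\le s}$. Regress $B_{1/2}$ on $B_{1/2}+B_r-B_s$, which is a function of $(B_r,\mathcal D)$. The residual is $\sqrt{\kappa(r)}Z'$, where
$$\kappa(r)=\frac{1-r}{3-2r}$$
and $Z'$ is a standard Gaussian independent of $(\mathcal D,B_r,\mathbf B_1,\delta)$. Thus $\mathcal F_s$ is determined by $\delta+\sqrt{\kappa(r)}Z'$, $B_r$ and $\mathcal D$. Given $B_r$, the path $\mathcal D$ is independent of $(\mathbf B_1,\delta,Z')$, so it can be dropped from this conditioning. We may then replace $Z'$ by $Z$ and enlarge $B_r$ to $\mathbf B_r$. Jensen's inequality gives
$$\sum_m\mathbb E\|v^m_s\|^2\le J(r):=\mathbb E\big\|\mathbb E[\mathbf V_r\mid\mathbf B_r,Y_{\kappa(r)}]\big\|^2.$$

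Define $\psi(r)=2\kappa(r)\,I(\delta;Y_{\kappa(r)}\mid\mathbf B_r)$, which lies in $[0,\mathbb E\|\delta\|^2]$. Let $r<r'<1$ and $\kappa=\kappa(r)$. Given $(\mathbf B_r,Y_\kappa)$, the increment $\mathbf B_{r'}-\mathbf B_r$ has mean $(r'-r)\mathbb E[\mathbf V_r\mid\mathbf B_r,Y_\kappa]$. A difference of means is at most $W$, so (a) and the Markov property give
$$\frac{r'-r}2J(r)\le I(\mathbf B_{r'};Y_\kappa\mid\mathbf B_r)=I(\delta;Y_\kappa\mid\mathbf B_r)-I(\delta;Y_\kappa\mid\mathbf B_{r'}).$$
Since $\kappa(r')\le\kappa(r)$, fact (c) turns this into
$$(r'-r)\,\kappa(r)J(r)\le\psi(r)-\psi(r').$$
So $\psi$ is nonincreasing and $\kappa J\le-\psi'$ almost everywhere. For $r\ge3/4$ we have $1-r\le\frac32\kappa(r)$. The sum of (13) over $m$ is therefore at most
$$8\int_{3/4}^1(1-r)J(r)\,dr\le12\,\mathbb E\|\delta\|^2.$$

It remains to replace $B^m_{1/2}$ by an independent copy. Conditioning on $Y_{1/2}$ and applying (a), (b) and (c), the squared costs sum to at most
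$$\sum_mI(B^m_{1/2};Y_{1/2})\le I(\delta;Y_{1/2})\le\mathbb E\|\delta\|^2.$$
As $(\sqrt{12}+1)^2<20$, this proves (12). We apply it conditionally on $U_1,\dots,U_M$. With $\tilde\delta=\delta+\tau Z$, the result is
$$\sum_mW^2(\delta+g_m,\ \tilde\delta+U_m)\le20\epsilon^2.\tag{14}$$

Third, we replace $U_m$ by fresh noise, one scale at a time. Resampling binary digits would not do, because a two-point law does not satisfy (a). We use overlapping hat functions on $[0,1]$ instead:
$$\varphi_{j,c}(t)=(1-|2^jt-c|)_+,\qquad j\ge1,\quad c=0,\dots,2^j.$$
Level $0$ has a single label, whose function is the constant $1$.

Fix $m$ and a large $j_*$. In each coordinate $i$, independently, draw a label $c_{j_*}$ with probabilities $\varphi_{j_*,c}(U_{m,i})$. For $j\ge2$, obtain $c_{j-1}$ by halving $c_j$, rounding by a fair coin when needed. On $[0,1]$,
$$\varphi_{j-1,c}=\tfrac12\varphi_{j,2c-1}+\varphi_{j,2c}+\tfrac12\varphi_{j,2c+1}\quad(j\ge2),\qquad\sum_c\varphi_{j,c}=1,\tag{15}$$
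with out-of-range terms omitted. Hence $\Pr(c_j=c)=\int\varphi_{j,c}$.

Let $X_j=\tilde\delta+\xi_j$, where each coordinate of $\xi_j$ is drawn afresh with density proportional to $\varphi_{j,c_j}$. Then $X_0$ has the law of $\delta+g$, and $W(\tilde\delta+U_m,X_{j_*})\le2^{1-j_*}\sqrt d$. By (15), redrawing $c_j$ from its law given $c_{j-1}$ alone turns $X_j$ into a copy of $X_{j-1}$.

To bound the cost of this step, put $\theta=2^{-j}$ and generate $\xi_j$ in a particular way. In each coordinate, let $A$ be uniform on $[0,\frac14]$. Let $\zeta$ be an independent sum of a uniform variable on $[0,1]$ and one on $\{0,\frac14,\frac12,\frac34\}$. Then $A+\zeta$ has the hat density on $[0,2]$, and $\zeta$ has density at least $\frac14$ on its support $[0,\frac74]$.

Next, toss a coin and set $A_L=A$ with probability $(1-A)/2$. Otherwise let $A_L$ be an independent variable $A_L^\circ$ with density proportional to $1-t$ on $[\frac14,1]$. Then $A_L\ge A$, and $A_L$ has density $2(1-t)$ on $[0,1]$. Construct $A_R\ge\frac14-A$ from $\frac14-A$ in the same way, using a new coin and a new variable $A_R^\circ$. The coordinate of $\xi_j$ is
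$$\begin{cases}\theta A_L,&c_j=0,\\ \theta(c_j-1+A+\zeta),&0<c_j<2^j,\\ 1-\theta A_R,&c_j=2^j.\end{cases}$$
Let $Y^{(j)}$ list the triples $(\tilde\delta_i+\theta A,\ \tilde\delta_i+\theta A_L,\ \tilde\delta_i-\theta A_R)$ over all coordinates. We use the same $Y^{(j)}$ for every $m$.

Condition on $Y^{(j)}$ and the labels $c_{j-1}$. After $c_j$ is redrawn, the law of $X_j$ is a product measure. In each coordinate, the possible interior labels are consecutive, there is at least one, and each has probability at least $\frac14$. They contribute the overlapping intervals
$$\tilde\delta_i+\theta\,[\,c-1+A,\ c+\tfrac34+A\,].$$
A boundary label contributes an atom. Its neighbouring interior label is then also possible, and the atom lies in that neighbour's interval, because $A\le A_L\le1$ and $\frac14-A\le A_R\le1$.

Each factor is thus supported on an interval, on which it dominates $1/(16\theta)$ times Lebesgue measure. Its quantile function is $16\theta$-Lipschitz, so (a) applies to the product with $\gamma=16\theta$. By data processing,
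$$W^2(X_j,X_{j-1})\le C\theta^2I(c_j;Y^{(j)}\mid c_{j-1})\le C\theta^2I(U_m;Y^{(j)}).$$
Restoring the index $m$ and using (b), we obtain
$$\sum_mW^2(X^m_j,X^m_{j-1})\le C\theta^2I(\delta;Y^{(j)}).\tag{16}$$

Finally, we show that
$$I(\delta;Y^{(j)})\le\frac{C\Lambda\epsilon^2}{p\,\theta}.\tag{17}$$
In each coordinate, reveal the two coins. The variables $A,A_L^\circ,-A_R^\circ$ are then independent, with log-concave densities bounded by $C$. For $A$, this holds because its density is proportional to a product of two affine functions with values in $[\frac38,\frac58]$.

Each such density is a mixture of uniform laws on its superlevel intervals, and the mean reciprocal length equals the maximum of the density. Reveal these three intervals, so that the triple is uniform on a box. Reveal also the differences of its entries, so that it is uniform on a segment parallel to $(1,1,1)$. Every segment enters the box through one of three faces. The mean reciprocal extent of the segment along an axis is therefore the sum of the reciprocal side lengths.

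Given this side information, which is independent of $(\delta,Z)$, the $i$th triple of $Y^{(j)}$ is a function of $\tilde\delta_i+\ell_iU'_i$. Here the $U_i'$ are independent uniform variables on $[0,1]$, and
$$\mathbb E[1/\ell_i]\le C/\theta.$$

Fix $\ell$, and let $\mu_t$ be the uniform law on $[t,t+\ell]$ convolved with $N(0,\tau^2)$. Let $\nu=(1-\beta)\mu_0+\beta\nu'$, where $\nu'$ is the density $e^{-|s|/\ell}/(2\ell)$ convolved with the same Gaussian. Take $\beta=p/d$ if $\epsilon>p$, and $\beta=0$ otherwise. We claim that for $|t|\le\epsilon$,
$$\mathrm{KL}(\mu_t\|\nu)\le2\beta+\frac{C\Lambda t^2}{p\,\ell}.\tag{18}$$
There are three cases. In the first two we use $\mathrm{KL}(\mu_t\|\nu)\le2\beta+\mathrm{KL}(\mu_t\|\mu_0)$.

If $\ell\le4p$, then $\mathrm{KL}(\mu_t\|\mu_0)\le t^2/(2\tau^2)=\Lambda t^2/p^2\le4\Lambda t^2/(p\ell)$.

If $\ell>4p$ and $|t|\le p$, cut both $[t,t+\ell]$ and $[0,\ell]$ at $2p$ and $\ell-2p$. The weights of the three pieces have $\chi^2$ divergence $t^2/(p\ell)$. The middle pieces agree. The end pieces have total weight $4p/\ell$ and can be coupled within distance $|t|$. By the chain rule and convexity,
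$$\mathrm{KL}(\mu_t\|\mu_0)\le\frac{t^2}{p\ell}+\frac{4p}\ell\cdot\frac{t^2}{2\tau^2}=\frac{(1+4\Lambda)t^2}{p\ell}.$$

If $|t|>p$, then $\beta=p/d$, and we remove the Gaussian by data processing. On $[0,\ell]$ the log density ratio is at most $2\beta$. The remaining mass is $\min\{1,|t|/\ell\}$, and there the log ratio is at most $\log(2/\beta)+1+|t|/\ell$. Since $\log(2/\beta)\le\Lambda$, this part contributes at most $(\Lambda+2)|t|/\ell\le(\Lambda+2)t^2/(p\ell)$.

This proves (18). Mutual information is at most the mean divergence from any product reference measure. Summing (18) over the coordinates, with $t=\delta_i$ and $\ell=\ell_i$, and using $\beta d\le\epsilon^2/p$, gives (17).

We combine (14), (16) and (17) by Minkowski's inequality and let $j_*\to\infty$:
$$\Big(\sum_mW^2(\delta+g_m,\delta+g)\Big)^{1/2}\le\sqrt{20}\,\epsilon+C\epsilon\sqrt{\frac\Lambda p}\sum_{j\ge1}2^{-j/2}\le C\epsilon\sqrt{\frac\Lambda p}.$$
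Since $\Lambda/M=p^2$, substituting in (11) yields
$$R\le C\epsilon\sqrt p+C\epsilon\sqrt{\frac\Lambda{pM}}\le C\epsilon\sqrt p,$$
which is (5).

In the range of (4), a small gap $\eta K\epsilon$ therefore requires order $\eta^{-4}\log d$ fixed uniform samples in the worst case, and that many suffice. The pointwise error suggests only $\eta^{-2}$. Inequality (12) shows that the difference comes from the shape of the noise and does not arise for Gaussians. These bounds concern the fixed-sample objective (3), and do not address attacks that redraw the noise at every step. For that objective, the error bound of [2] can be strengthened to a transferability guarantee of order $(\log d/M)^{1/4}$, and no further.
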